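# Gaussian linear ℓ₁ problems take Θ(log m) rounds of weighted least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li observed that their affine scaling method for the linear ℓ₁ problem takes about fifteen iterations, apparently in every dimension. We determine the best possible order of growth for problems with $m$ equations, $n$ unknowns and independent Gaussian data, when $n/m$ is bounded away from 0 and 1. With high probability, every algorithm that reaches the matrix only through diagonally weighted least squares solves needs $\Omega(\log m)$ rounds to identify the optimal active set. This holds even if a round contains $m^{1/4}$ solves and all other computation is free. Conversely, with high probability a smoothing Newton method finds the exact solution in $O(\log m)$ rounds. It uses one weight matrix per round, with one right-hand side in every round but the last, which has $O(\log^8m)$.

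*Key words:* Linear ℓ₁ estimation, weighted least squares, affine scaling, smoothing Newton method, average-case complexity, lower bounds.

## 1. Introduction

Given an $n\times m$ matrix $A$ and a vector $b\in\mathbb R^m$, put $L=\operatorname{range}(A^{\mathrm T})$. In terms of the residual $r=b-A^{\mathrm T}x$, the linear ℓ₁ problem and its dual are
$$\min\{\|r\|_1: r\in b+L\},\qquad \max\{b^{\mathrm T}\lambda:\lambda\in L^\perp,\ \|\lambda\|_\infty\le1\}.\tag{1}$$

Coleman and Li [8] solve (1) with one weighted least squares problem per iteration, and prove quadratic convergence under nondegeneracy. Their experiments, which include random problems, led them to suggest that the iteration count does not depend on the dimension. They also singled out the small number of sequential steps as an advantage for parallel computation. This raises two questions. Can any method of this kind have a bounded count? If not, how slowly can the count grow?

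Logarithmic growth has long been observed for interior point methods [13]. The published guarantees known to us are powers of the dimension, both in the worst case [12] and for random linear programs [3, 19]. Lower bounds such as [1] concern specially constructed instances and methods that follow a central path.

We answer both questions for Gaussian data with $n/m$ bounded away from 0 and 1. The following statements hold with high probability.

- After $k\le c\log m$ rounds of up to $m^{1/4}$ solves each, any algorithm still misclassifies $c^{k+1}m$ equations as active or inactive, and its residual is at distance at least $c^{k+1}\sqrt m$ from the optimal one (Theorem 8).
- An explicit method finds the exact solution in $O(\log m)$ rounds, with one weight matrix per round (Theorem 13).

Both proofs rest on a Gaussian representation of the answers to adaptively chosen solves, which is uniform in the weights. For a single regression estimator, asymptotic descriptions of this type are known [10, 11]. Conditioning on earlier iterates is due to Bolthausen [4], and was used for lower bounds on first-order methods in [6]. The closest work is the state evolution of Celentano, Cheng, Pananjady and Verchand [5] for successive saddle point updates, which assumes strongly convex and smooth penalties. We must allow arbitrarily ill-conditioned weights, and must follow the iterates until only polylogarithmically many equations are undecided. We therefore use an exact density formula in place of Gaussian comparison.

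### 1.1. Notation and definitions

Throughout, the entries of $A$ and $b$ are independent standard normal variables, and $\delta\le n/m\le1-\delta$ for a fixed $\delta>0$. Thus $L$ is a uniformly distributed subspace. Almost surely, all $n\times n$ minors of $A$ are nonzero, (1) has a unique optimal pair $(r^*,\lambda^*)$, and the active set
$$\mathcal A^*=\{i:r_i^*=0\}=\{i:|\lambda_i^*|<1\}$$
has $n$ elements. A pair in $(b+L)\times L^\perp$ is called *feasible*, whatever the size of $\lambda$.

The letters $c,C$ denote positive constants that depend only on $\delta$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants, and $m$ is assumed large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-a})$ for every $a$. We write $\|\cdot\|$ for the Euclidean norm, $v_I$ for a subvector, and $Z$ for a standard normal variable.

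We use two standard facts. By Kashin's theorem [14, Chapter 6], w.o.p.
$$\|v\|_1\ge c\sqrt m\,\|v\|\quad\text{for all }v\in L+\operatorname{span}(b).\tag{2}$$
Also, few entries of $b$ are small, so for each $c'>0$ there is $c''>0$ such that w.o.p.
$$\|b_I\|\ge c''\sqrt m\quad\text{whenever }|I|\ge c'm.\tag{3}$$

### 1.2. The model of computation

**Definition 1.** A *solve* takes $\pi\in[0,1]^m$ and $v\in\mathbb R^m$, with at most $n$ entries of $\pi$ equal to 0 and at most $m-n$ equal to 1. It returns the pair $(u,y)\in L\times L^\perp$ with
$$(1-\pi_i)u_i-\pi_iy_i=v_i,\qquad i=1,\dots,m.\tag{4}$$

The system is nonsingular. Indeed, if $v=0$ then $u_iy_i\ge0$ and $u^{\mathrm T}y=0$. Hence $u$ has at least $n$ zeros and $y$ has at least $m-n$, so both vanish.

For $0<\pi_i<1$, (4) is the optimality condition of a least squares problem with weights $(1-\pi_i)/\pi_i$. The extreme values cover equality constraints and simplex pivots.

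**Definition 2.** A *$k$-round algorithm* is given $b$. In each of $k$ rounds it submits at most $m^{1/4}$ solves and receives their answers. It then outputs a vector $\hat r$ and an index set $\hat{\mathcal A}$. Its choices are arbitrary measurable functions of $b$, earlier answers and a random seed. Arithmetic is exact.

The Coleman–Li step satisfies $d-D^2\lambda^+=-D^2\operatorname{sgn}(r)$ with $(d,\lambda^+)\in L\times L^\perp$ and $D$ positive diagonal. It is therefore one solve, and the line search needs no further access to $A$. Iteratively reweighted least squares and the primal-dual interior point method of [16] also fit the model.

## 2. A smoothing Newton method

For $0<\varepsilon\le\frac14$ let
$$F_\varepsilon(r)=\sum_i\max_{|\lambda_i|<1}\Big\{r_i\lambda_i+\frac{\varepsilon^2}2\log(1-\lambda_i^2)\Big\},\qquad F_0(r)=\|r\|_1.$$
Let $r_\varepsilon$ minimize $F_\varepsilon$ on $b+L$, and put $\lambda_\varepsilon=\nabla F_\varepsilon(r_\varepsilon)$. This *central pair* is the only feasible pair whose coordinates all lie on the curve
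$$r=\varepsilon^2\lambda/(1-\lambda^2),\qquad |\lambda|<1.\tag{5}$$
Its duality gap is at most $m\varepsilon^2/2$, so it tends to $(r_0,\lambda_0):=(r^*,\lambda^*)$ as $\varepsilon\to0$.

Given $\kappa>0$, parametrize (5) by $z=r+\kappa\lambda$ and write $r=R_\varepsilon(z)$. At a point of the curve define
$$d=\frac{dr}{d\lambda}=\varepsilon^2\frac{1+\lambda^2}{(1-\lambda^2)^2},\qquad \pi=R_\varepsilon'(z)=\frac d{d+\kappa},\qquad t=\frac{|r|+1-|\lambda|}\varepsilon.$$
Thus $t$ measures the distance to the corners $(0,\pm1)$ in units of $\varepsilon$.

**Lemma 1.** *Uniformly for $\kappa\in[c,C]$, we have $t\ge1$, $\min(|r|,1-|\lambda|)\le\varepsilon/t$, and*
$$t\asymp1+\big||z|-\kappa\big|/\varepsilon,\qquad \pi(1-\pi)\asymp t^{-2},\qquad \pi=\mathbf 1\{|z|>\kappa\}+O(t^{-2}).$$
*If $\nu\le c$, $|z'-z|\le\nu\varepsilon t$ and $|\varepsilon'-\varepsilon|\le\nu\varepsilon$, then*
$$|R'_{\varepsilon'}(z')-R'_\varepsilon(z)|\le C\nu/t^2,\qquad |R_{\varepsilon'}(z)-R_\varepsilon(z)|\le C\nu\varepsilon/t.\tag{6}$$

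**Proof.** Put $s=1-|\lambda|$. The first assertions follow from
$$|r|s=\frac{\varepsilon^2|\lambda|}{1+|\lambda|},\qquad |z|-\kappa=|r|-\kappa s,\qquad d\asymp\frac{\varepsilon^2}{s^2},\qquad s(d+\kappa)\asymp\varepsilon t.$$
Next, $\partial_z\lambda=1/(d+\kappa)$, $\partial_\varepsilon\lambda=-2r/(\varepsilon(d+\kappa))$ and $|\partial\log d/\partial\lambda|\le C/s$. These give $|\partial_z\pi|\le C/(\varepsilon t^3)$, $|\partial_\varepsilon\pi|\le C/(\varepsilon t^2)$ and $|\partial_\varepsilon R|\le C/t$. Since $t$ varies by a bounded factor over the stated range, integration gives (6). □

The value of $\kappa$ matters. With $\rho=n/m$ and $\tau$ defined by $\Pr(|Z|\le\tau)=\rho$, we fix
$$\kappa=\tau\big(1-\mathbb E\min(Z^2,\tau^2)/\rho\big)^{-1/2}.\tag{7}$$
Integration by parts gives $\rho=\mathbb E\,|Z|\min(|Z|,\tau)>\mathbb E\min(Z^2,\tau^2)$, so $\kappa\asymp1$. The constants $\varepsilon_0,\sigma,k_0$ below depend only on $\delta$ and are chosen in Section 5.

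**Algorithm 1.**

*Step 1.* Starting from $r=b$, repeat $k_0$ times the update $r\leftarrow r-\varepsilon_0^2\operatorname{proj}_L\nabla F_{\varepsilon_0}(r)$. Set $z^0=r+\kappa\nabla F_{\varepsilon_0}(r)$.

*Step 2.* For $k=1,2,\dots$, as long as $\varepsilon_k=(1-\sigma)^k\varepsilon_0$ is at least $(\log^3m)/m$, do the following. For each $i$ take the tangent to the curve (5), with $\varepsilon=\varepsilon_k$, at the point with parameter $z_i^{k-1}$. Find the feasible pair $(r^k,\lambda^k)$ whose coordinates lie on these tangents, and set $z^k=r^k+\kappa\lambda^k$.

*Step 3.* Let $z$ be the last iterate and $h=(\log^8m)/m$. Put
$$S_0=\{i:|z_i|<\kappa-h\},\qquad S_1=\{i:|z_i|>\kappa+h\},$$
and let $S$ contain the other indices. For $v\in\mathbb R^S$ let $(r(v),\lambda(v))$ be the feasible pair with
$$r_{S_0}=0,\qquad\lambda_{S_1}=\operatorname{sgn}(z_{S_1}),\qquad r_S-\lambda_S=v.$$
Determine the affine map $r(\cdot)$ by $|S|+1$ simultaneous solves. Return $r(v)$ for a minimizer $v$ of
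$$\|r(v)_S\|_1+\operatorname{sgn}(z_{S_1})^{\mathrm T}r(v)_{S_1}.\tag{8}$$

**Remarks.** (1) Each update in Steps 1 and 2 is one solve. The solves in Step 3 share their weights. If they violate the limits in Definitions 1 and 2, the algorithm reports failure.

(2) Step 2 is a non-interior continuation method in the sense of Chen and Harker [7]; see [9] for a worst-case polynomial bound for a method of this family. As in [8], residuals may change sign and multipliers may leave $[-1,1]$.

## 3. A Gaussian representation

Call a function *regular* if it is smooth and has a positive definite Hessian and bounded level sets. For a positive definite $K$, let $\det(K|L')$ be the determinant of its compression to a subspace $L'$. The next lemma is a relative of the kinematic and Steiner formulas of conic integral geometry (see [2]).

**Lemma 2.** *Fix a regular $F$ on $\mathbb R^m$ with $\nabla F(0)\ne0$. Let $p$ minimize $F$ on $L$, and let $q=\nabla F(p)$ and $\sin^2\vartheta=n/m$. Then $p,q\neq0$ almost surely, and the following hold.*

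(a) *Given $p$, the subspace $L'=L\cap p^\perp$ of $\{p,q\}^\perp$ has density proportional to $\det(K|L')$, relative to the uniform law, for a positive definite $K$ determined by $p$.*

(b) *The vector $G=\cos\vartheta\,p/\|p\|+\sin\vartheta\,q/\|q\|$ has density at most $m^C$ relative to the uniform law on the sphere.*

(c) *Let $\kappa'=\tan\vartheta\,\|p\|/\|q\|$ and $w_i=\kappa'h_i/(1+\kappa'h_i)$, where the $h_i$ are the eigenvalues of $\nabla^2F(p)$. For $x\ge1$, with probability at least $1-m^Ce^{-x}$,*
$$\Big|\sum_iw_i-n\Big|\le C\Big(x\sum_iw_i(1-w_i)\Big)^{1/2}+Cx.\tag{9}$$

**Proof.** Consider the unit vectors $\omega$ with $\nabla F(0)^{\mathrm T}\omega<0$, other than the direction of the global minimizer of $F$. Let $p(\omega)$ minimize $F$ on the ray through $\omega$. Then $q(\omega)=\nabla F(p(\omega))$ is nonzero and orthogonal to $\omega$. Put $\nu=q/\|q\|$ and $H'=\{\omega,\nu\}^\perp$.

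Differentiating $\omega^{\mathrm T}q=0$ shows that $d\nu$ maps $\nu$ into $-\omega+H'$, and maps $H'$ into itself. Its restriction $K$ to $H'$ is $\|p\|/\|q\|$ times the compression to $H'$ of the Schur complement of $\nabla^2F(p)$ with respect to $\omega$. In particular, $K$ is positive definite.

*The law of $(\omega,L')$.* The map $(\omega,L')\mapsto\operatorname{span}(\omega)\oplus L'$, with $L'\subset H'$ of dimension $n-1$, is injective because $p(\omega)$ is the minimizer on this subspace. Its image omits only a null set of subspaces, namely those orthogonal to $\nabla F(0)$ or containing the global minimizer.

A tangent vector to the Grassmannian at $L$ is a linear map $\Phi:L\to L^\perp$. The conditions $\omega\in L$ and $\nu\perp L$ give
$$\Phi\omega=\operatorname{proj}_{L^\perp}d\omega,\qquad \operatorname{proj}_{L'}\Phi^{\mathrm T}\nu=-\operatorname{proj}_{L'}d\nu.$$
The remaining block of $\Phi$ is the motion of $L'$ within $H'$. The differential is therefore block triangular, with Jacobian $\det(K|L')$.

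Let $s_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere in $\mathbb R^j$. By the area formula, $(\omega,L')$ has density
$$\frac{s_ns_{m-n}}{s_ms_{m-1}}\det(K|L')$$
relative to surface area for $\omega$ and the uniform law for $L'$. The constant is the ratio of the volumes of the two Grassmannians. This proves (a). By the Cauchy–Binet formula, the mean of $\det(K|L')$ is $e_{n-1}(k)/\binom{m-2}{n-1}$, where $e_{n-1}$ is the elementary symmetric function and the $k_j$ are the eigenvalues of $K$.

*The law of $G$.* The description of $d\nu$ shows that $\omega\mapsto G$ has Jacobian $\prod_j(\cos\vartheta+k_j\sin\vartheta)$. This map is injective. Indeed, if $\omega'\ne\omega$ and $F(p(\omega'))\le F(p(\omega))$, convexity gives $\nu(\omega)^{\mathrm T}\omega'\le0$. Hence $G(\omega)^{\mathrm T}\omega'<\cos\vartheta=G(\omega')^{\mathrm T}\omega'$.

Let $B$ be a sum of independent Bernoulli variables with means $k_j\tan\vartheta/(1+k_j\tan\vartheta)$. The density of $G$ relative to the uniform law is then exactly
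$$\frac{s_ns_{m-n}}{s_{m-1}\binom{m-2}{n-1}\sin^{n-1}\vartheta\,\cos^{m-n-1}\vartheta}\;\Pr(B=n-1).$$
Put $a=\sin^n\vartheta\cos^{m-n}\vartheta$. By Stirling's formula, up to powers of $m$, the ratio of areas is $a^{-1}$ and the binomial coefficient is $a^{-2}$. So the prefactor is at most $m^C$, which proves (b).

By eigenvalue interlacing, the mean and variance of $B$ differ by $O(1)$ from $\sum w_i$ and $\sum w_i(1-w_i)$. Wherever (9) fails, Bernstein's inequality gives $\Pr(B=n-1)\le2e^{-x}$. This proves (c). □

We now apply the lemma repeatedly. A *query* is a regular function $F$ chosen from the *history*, which consists of $b$, the earlier queries and answers, and the auxiliary variables introduced below. Its answer is $u=\arg\min_LF$ and $y=\nabla F(u)$. Solves with $0<\pi_i<1$ are queries, and so is $F_\varepsilon(b+\cdot)$ for $\varepsilon>0$.

Let $U\subset L$ and $V\subset L^\perp$ be the spans of the earlier answers, and let $H=(U+V)^\perp$. The function $F_H(p)=\min_{u\in U}F(p+u)$ is regular on $H$. Its minimizer on $L\cap H$ is $p=\operatorname{proj}_Hu$, and its gradient there is $q=\operatorname{proj}_Hy$.

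If $\nabla F_H(0)=0$, the answer lies in $U\times V$ and is determined by the history. We call such a query *void*, and attach to it an independent standard Gaussian vector $g$.

Otherwise let $\vartheta$ be the angle of Lemma 2 for $L\cap H\subset H$. Draw independently a chi variable $\chi$ with $\dim H$ degrees of freedom and standard Gaussian vectors $w_U\in U$, $w_V\in V$. Define
$$\alpha=\frac{\chi\cos\vartheta}{\|p\|},\qquad\beta=\frac{\chi\sin\vartheta}{\|q\|},\qquad P=\alpha p+w_U,\qquad Q=\beta q+w_V.$$
We obtain the *representation*
$$g:=P+Q,\qquad P\in\alpha u+U\subset L,\qquad Q\in\beta y+V\subset L^\perp.\tag{10}$$
If $G$ were uniform, $g$ would be exactly standard Gaussian. We also allow a final query $F_0(b+\cdot)$, with answer $(r^*-b,\lambda^*)$. Its representation is defined when $r^*-b\notin U$ and $\lambda^*\notin V$.

**Lemma 3.** *Suppose there are at most $J\le m^{1/3}$ queries in all. Condition on the history at some time, and let $\mathcal E$ be a set of tuples of vectors with standard Gaussian measure at most $e^{-x}$. The probability that the vectors $g$ of the later queries are defined and form a tuple in $\mathcal E$ is at most $m^{CJ^2}e^{-x/(4J)}$.*

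*For a regular, nonvoid second query, (9) holds with conditional probability at least $1-m^Ce^{-x/2}$, where $\kappa'=\beta/\alpha$ and the $h_i$ are the eigenvalues of $\nabla^2F(u)$.*

**Proof.** After $j$ nonvoid queries, the conditional density of $L\cap H$ is proportional to a product of $j$ factors $\det(K_l|L\cap H)$ with $K_l$ positive definite. This follows by induction. Lemma 2(a) supplies the new factor, and each old factor keeps its form when we pass to the Schur complement with respect to $p$.

Normalize such a factor $Y$ to have mean one under the uniform law. In an eigenbasis of $K_l$, the Cauchy–Binet formula writes $Y$ as a convex combination of normalized squared Plücker coordinates. These have a common law, that of a variable $X$ with mean one. Let $n'=n-j$. The QR factorization of a Gaussian matrix gives an independent variable $X'$ of mean one such that
$$XX'\sim\prod_{i\le n'}\chi_i^2/i,$$
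with independent chi-square factors. For integers $a\ge1$ we have $\mathbb E(\chi_i^2/i)^a\le e^{a^2/i}$, and also $\mathbb E\log(\chi_i^2/i)\ge-2/i$. Jensen's inequality therefore gives
$$\mathbb EY^a\le(em)^{a^2},\qquad\mathbb E\log Y\ge-2\log(em).$$
By Hölder's inequality, the product of $j$ factors has $L^2$ norm at most $(em)^{2j^2}$. By Jensen's inequality, its mean is at least $(em)^{-2j}$. So the conditional density has $L^2$ norm at most $(em)^{4j^2}$.

Lemma 2(b) and the Cauchy–Schwarz inequality now give, for the next query and any set $\mathcal E'$ of Gaussian measure $\mu$,
$$\Pr(g\in\mathcal E'\mid\text{history})\le m^{CJ^2}\mu^{1/2}.\tag{11}$$
In the same way, Lemma 2(c) and interlacing give the last assertion of the lemma. For $F_0$, let $\varepsilon\to0$. Fatou's lemma gives (11) for open sets, and outer regularity extends it to Borel sets.

Let $f_l$ be the conditional density of the $l$th vector $g_l$ relative to Gaussian measure. The set $\{f_l>\Lambda\}$ has Gaussian measure at most $1/\Lambda$, so $\Pr(f_l(g_l)>\Lambda)\le m^{CJ^2}\Lambda^{-1/2}$ by (11). Outside these events the tuple has density at most $\Lambda^J$. Take $\Lambda=e^{x/(2J)}$. □

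Put $E=J^3\log^2m$. By Lemma 3, *a property that independent Gaussian vectors have with probability $1-e^{-cE}$ holds w.o.p. for the vectors $g$.*

The coefficients in (10) depend on $g$, so we need properties that hold uniformly in them. Call a family of index sets $I(\theta)$ *tame* if $\theta$ consists of at most $CJ^2$ real parameters, and membership of $i$ is a Boolean combination of at most $m$ polynomial inequalities in $\theta$ of degree at most $m$. The coefficients may depend on $i$, on the history, and on the $i$th entries of the Gaussian vectors. If they do not depend on those entries, call the family *fixed*.

At most $(Cds)^a$ sign patterns are realized by $s$ polynomials of degree at most $d$ in $a$ variables [15, 18]. A tame family therefore has at most $m^{CJ^2}$ members.

**Lemma 4.** *For independent Gaussian vectors and a tame family, put $\mu(\theta)=\mathbb E|I(\theta)|$. With probability at least $1-e^{-cE}$,*
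$$\mu(\theta)/8-E\le|I(\theta)|\le8\mu(\theta)+E\quad\text{for all }\theta.$$

**Proof.** We use the symmetrization of [17]. Suppose that the count $X=|I(\theta)|$ violates a bound, and let $X'$ be the count for an independent sample. By Markov's or Chebyshev's inequality, with probability at least $\frac12$ we have $X+X'\ge E$ and $|X-X'|\ge\frac35(X+X')$.

Now exchange the two samples independently at each index. This preserves $X+X'$, and makes $X-X'$ a sum of at most $X+X'$ random signs. By Hoeffding's inequality the event has probability at most $2e^{-E/6}$ for each of the $m^{CJ^2}$ patterns on the double sample. □

Apply (10) to $F_\varepsilon(b+\cdot)$ with no earlier queries. With $\kappa_\varepsilon=\beta/\alpha$ we get
$$r_\varepsilon+\kappa_\varepsilon\lambda_\varepsilon=b+g/\alpha.\tag{12}$$
Let $d_i,t_i$ denote the values of $d,t$ at the central pair.

**Lemma 5.** *For each $\varepsilon\in[0,c]$, the following hold w.o.p., uniformly in $\varepsilon$.*

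(a) *We have $\alpha,\beta\asymp1$ and $\|r_\varepsilon-b\|\asymp\|\lambda_\varepsilon\|\asymp\sqrt m$. Also $\|b\|_\infty+\|r_\varepsilon\|_\infty\le C\log m$ and $\|b\|_4^4+\|r_\varepsilon\|_4^4\le Cm$.*

(b) *Every interval of length $h$ contains at most $Chm+\log^2m$ entries of (12). It contains at least $chm-\log^2m$ if it lies in $[-\kappa_\varepsilon-1,\kappa_\varepsilon+1]$.*

(c) *If $N=\varepsilon m\ge\log^3m$, then $|\{i:t_i\le x\}|\le CxN$ for $x\ge1$, and $|\{i:t_i\le C\}|\ge cN$. Moreover,*
$$\Big|\sum_i\frac{\kappa_\varepsilon}{\kappa_\varepsilon+d_i}-n\Big|\le C\sqrt N\log m,\qquad|\kappa_\varepsilon-\kappa|\le C\varepsilon+o(1).\tag{13}$$

**Proof.** (a) The least squares residual $\bar r$ has a uniform direction and squared norm $\chi^2_{m-n}$. Hence w.o.p. $\|\bar r\|\ge c\sqrt m$ and $\|\bar r\|_1\le(1-\delta/3)\|b\|_1$. For $0<\eta<1$,
$$(1-\eta)\|r_\varepsilon\|_1-m\varepsilon^2\log(1/\eta)\le F_\varepsilon(r_\varepsilon)\le\|\bar r\|_1.$$
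So $\|r_\varepsilon\|_1\le(1-\delta/4)\|b\|_1$ for small $\varepsilon$. With (2), this gives $\|r_\varepsilon-b\|\asymp\sqrt m$.

Since $\|r_\varepsilon\|\ge\|\bar r\|$, (2) also gives $\lambda_\varepsilon^{\mathrm T}r_\varepsilon\ge\|r_\varepsilon\|_1-m\varepsilon^2/2\ge cm$. Thus $\|\lambda_\varepsilon\|\asymp\sqrt m$ and $\alpha,\beta\asymp1$. The other bounds follow from $|r_{\varepsilon,i}|\le|b_i|+|g_i|/\alpha$ and Gaussian concentration.

(b) Apply Lemma 4 with $J=1$, taking $1/\alpha$ and the endpoints as parameters. For the lower bound, note that w.o.p. half of the $b_i$ lie in $[-1,1]$.

(c) The counts follow from (b) and Lemma 1. They imply $\sum t_i^{-2}\asymp N$, so (9) gives the first bound in (13).

Put $s^2=1+\alpha^{-2}$. By the uniform law of large numbers for half-planes [17], the empirical distribution function of (12) is w.o.p. within $o(1)$ of that of $sZ$. The first bound in (13) and Lemma 1 therefore give
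$$\Pr(|sZ|\le\kappa_\varepsilon)=\rho+O(\varepsilon)+o(1).$$
Each $\kappa_\varepsilon\lambda_{\varepsilon,i}$ is within $C\varepsilon$ of the $i$th entry of (12) truncated to $[-\kappa_\varepsilon,\kappa_\varepsilon]$. Since $\|\kappa_\varepsilon\lambda_\varepsilon\|^2=\rho\chi^2/\alpha^2$, we get
$$\mathbb E\min(s^2Z^2,\kappa_\varepsilon^2)=\rho(s^2-1)+O(\varepsilon)+o(1).$$
Solving these two relations gives (7), up to the same error. □

In particular, (b) with $\varepsilon=0$ shows that w.o.p., for all $h>0$, each of the sets $\{i:0<|r_i^*|\le h\}$ and $\{i:0<1-|\lambda_i^*|\le h\}$ has size between
$$c\min(h,1)\,m-\log^2m\quad\text{and}\quad Chm+2\log^2m.\tag{14}$$

## 4. The lower bound

Fix a history with fewer than $J$ queries, and represent the optimal pair by (10). Write $P=\alpha r^*-a'$ and $Q=\beta\lambda^*-a''$, with $a'\in\alpha b+U$ and $a''\in V$. For $a=a'+a''$,
$$\alpha r^*+\beta\lambda^*=a+g.\tag{15}$$
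Since $\lambda_i^*\in\partial|r_i^*|$, the number $a_i+g_i$ determines $(r_i^*,\lambda_i^*)$. By Lemma 5(a), w.o.p. $\alpha,\beta\ge2c_0$ for a constant $c_0>0$. Define
$$W=m/\min(\alpha,\beta).$$
The next lemma shows that $W$ measures the number of equations whose status is still undecided.

With $\operatorname{sgn}(0)=1$, call $i$ *outer* if $1\le\alpha\operatorname{sgn}(a_i)r_i^*\le2$, and *inner* if $1-|\lambda_i^*|\ge c_0/\beta$. An outer index has $\lambda_i^*=\operatorname{sgn}(a_i)$, and an inner index has $r_i^*=0$. Put $s_i=\big||a_i|-\beta\big|$.

**Lemma 6.** *Let $\mathcal I$ be a fixed tame family. W.o.p. the following hold if the representation is defined.*

(a) *$\|P_I\|^2+\|Q_I\|^2\le C(|I|+W+E)$ for every $I\in\mathcal I$.*

(b) *If $W\ge CE$, then $\mathcal K=\{i:s_i\le C\}$ has size $\asymp W$, and $1/\alpha\asymp W/m$. For $I\in\mathcal I$, each of $S=\mathcal K\cap I$ and $S=\mathcal K\setminus I$ contains at least $c|S|-E$ outer indices and at least $c|S|-E$ inner indices.*

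**Proof.** We treat $\alpha$, $\beta$ and the coefficients of $a',a''$ as parameters. By (15),
$$\big||a_i+g_i|-\beta\big|=\alpha|r_i^*|+\beta(1-|\lambda_i^*|).$$
For fixed parameters and Gaussian $g_i$, the left side is at most $s_i+1$ with probability at least $\frac12$. Lemma 4 and (14) therefore give
$$|\{i:s_i\le x\}|\le Cx(W+E),\qquad x\ge1.\tag{16}$$

(b) Count the indices for which the left side is at most 1. Lemma 4 and (14) give
$$cW-\log^2m\le8\sum_i\Pr(|Z|\ge s_i-1)+E.$$
By (16), the terms with $s_i$ above a large constant contribute an arbitrarily small multiple of $W+E$. Hence $|\mathcal K|\asymp W$.

For fixed parameters, each $i\in\mathcal K$ is outer with probability at least $c$, and inner with probability at least $c$. Lemma 4 gives the stated counts. Outer indices have $0<|r_i^*|\le2/\alpha$, so (14) gives $m/\alpha\ge cW$.

(a) Define $(\bar r,\bar\lambda)$ by $\alpha\bar r+\beta\bar\lambda=a$ and $\bar\lambda\in\partial\|\bar r\|_1$. Put
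$$h=\alpha\bar r-a'=a''-\beta\bar\lambda,\qquad\Delta=\alpha(r^*-\bar r),\qquad\Delta'=\beta(\lambda^*-\bar\lambda).$$
Then $P=h+\Delta$, $Q=-h+\Delta'$, $\Delta+\Delta'=g$ and $\Delta_i\Delta_i'\ge0$. The identity $P^{\mathrm T}Q=0$ reads
$$\|h\|^2=h^{\mathrm T}(\Delta'-\Delta)+\Delta^{\mathrm T}\Delta'.$$
Let $\epsilon_i=1$ if $|a_i|<\beta$, and $\epsilon_i=-1$ otherwise. If $|g_i|<s_i$, no corner is crossed, so $\Delta_i\Delta_i'=0$ and $\Delta_i'-\Delta_i=\epsilon_ig_i$. With $B=\sum_ig_i^2\mathbf 1\{|g_i|\ge s_i\}$ we obtain
$$\|h\|^2\le\Big|\sum_i\epsilon_ih_ig_i\Big|+2\|h\|\sqrt B+B.$$

Fix the position of each $a_i$ relative to $\pm\beta$; there are at most $m^{CJ}$ such patterns. Each $h_i$ is then $-a_i'$ or $a_i''\mp\beta$, so $(\epsilon_ih_i)_i$ ranges over a subspace of dimension $O(J)$. A chi-square tail bound and a union bound show that the first term is at most $C\|h\|\sqrt E$.

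Likewise, the vector with entries $l_i=\min(\lfloor s_i\rfloor,m)$ takes at most $m^{CJ}$ values. For each of them,
$$\mathbb E\exp\Big(\tfrac14\sum_ig_i^2\mathbf 1\{|g_i|\ge l_i\}\Big)\le\exp\Big(C\sum_ie^{-l_i}\Big).$$
With (16), this gives $B\le C(W+E)$ w.o.p. Hence $\|h\|^2\le C(W+E)$.

Finally, $|P_i|,|Q_i|\le|h_i|+|g_i|$, and a union bound gives $\|g_I\|^2\le2|I|+E$ for all $I\in\mathcal I$. □

The lower bound comes from a mismatch of distributions. At an undecided index, $r_i^*$ has an atom at zero but is not constant. One round of solves can only produce entries that are affine in Gaussian variables, and such an entry has no atom unless it is constant.

For the rest of this section take $J=\lceil m^{1/4}\log m\rceil$, so that $E\le m^{0.8}$.

**Lemma 7.** *Consider one round of solves with $0<\pi_i<1$, after which fewer than $J$ queries have been made. W.o.p., if the representation of the optimal pair is defined before the round with $W\ge m^{0.9}$, then it is defined after the round, with $W^+\ge cW$.*

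**Proof.** Condition on the history before the round. This fixes the data $(\pi_l,v_l)$ of all its solves. By (4) and (10), each nonvoid solve satisfies, at every index $i$,
$$(1-\pi_{li})u_{li}-\pi_{li}y_{li}=v_{li},\qquad \alpha_lu_{li}+\beta_ly_{li}=g_{li}+\sum_{j<l}(\theta_{lj}u_{ji}+\theta'_{lj}y_{ji}).$$
The sum runs over earlier nonvoid solves, and its coefficients do not depend on $i$. The determinant $(1-\pi_{li})\beta_l+\pi_{li}\alpha_l$ is positive, so these systems can be solved in order.

Let $U^+,V^+$ be the spans after the round. It follows that every $(r,\lambda)\in(b+U^+)\times V^+$ has the form $r_i=X_i(\theta)$, $\lambda_i=Y_i(\theta)$. Here $X_i,Y_i$ are affine in the new entries $(g_{li})_l$, and their coefficients are rational functions, of degree $O(J)$, in $O(J^2)$ parameters $\theta$. These functions are determined by the history.

For fixed $\theta$ and independent Gaussian $g_l$, the variable $X_i$ is normal. Let $\eta$ be a small constant, and consider the fixed tame family
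$$I=\{i:\mathbb EX_i^2\ge\eta^2/\alpha^2\},$$
with $\alpha$ as one more parameter. If $i\in I$, then $\Pr(|X_i|\le\eta^2/\alpha)\le C\eta$. If $i\notin I$, then $\Pr(|X_i|\ge1/(2\alpha))\le4\eta^2$.

By Lemma 4, at most $C\eta|\mathcal K|+2E$ indices of $\mathcal K$ are exceptional in one of these two ways. By Lemma 6(b), the inner indices of $\mathcal K\cap I$ and the outer indices of $\mathcal K\setminus I$ number at least $c|\mathcal K|-2E$ in total. Each of these that is not exceptional has $|r_i-r_i^*|\ge\eta^2/\alpha$.

The same argument applies to $Y_i-\operatorname{sgn}(a_i)$, because $\lambda_i^*-\operatorname{sgn}(a_i)$ vanishes at outer indices and has modulus at least $c_0/\beta$ at inner ones. For small $\eta$ we conclude that
$$\|(r-r^*)_{\mathcal K}\|^2\ge cW/\alpha^2,\qquad\|(\lambda-\lambda^*)_{\mathcal K}\|^2\ge cW/\beta^2\tag{17}$$
for all $(r,\lambda)\in(b+U^+)\times V^+$. In particular the new representation is defined.

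The vectors $P^+/\alpha^+$ and $Q^+/\beta^+$ are differences of the kind in (17). Apply Lemma 6(a) after the round, with the fixed tame family of all possible sets $\mathcal K$. This gives
$$cW\max(\alpha^+/\alpha,\ \beta^+/\beta)^2\le C(W+W^++E).$$
Either $W^+\ge W$, or $\alpha^+\le C\alpha$ and $\beta^+\le C\beta$. In both cases $W^+\ge cW$. □

**Theorem 8.** *Let $A,b$ have independent standard normal entries, with $\delta\le n/m\le1-\delta$. There are $c_1,c_2>0$, depending only on $\delta$, such that for every $k\le c_1\log m$ and every $k$-round algorithm, w.o.p.*
$$|\hat{\mathcal A}\,\triangle\,\mathcal A^*|\ge c_2^{k+1}m,\qquad\|\hat r-r^*\|\ge c_2^{k+1}\sqrt m.$$
*The probability bound is uniform over algorithms.*

**Proof.** Condition on the seed, and suppose first that all solves have $0<\pi_i<1$. Initially $W\ge cm$, by Lemma 5(a). For small $c_1$, Lemma 7 and induction give $W\ge c^{k+1}m\ge m^{0.9}$ after $k$ rounds.

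Apply Lemma 6(b) with $I=\hat{\mathcal A}$. The outer indices in $I$ and the inner indices outside $I$ are misclassified, and they number at least $cW$. Apply it again with $I=\{i:|\hat r_i|\ge1/(2\alpha)\}$. The inner indices in $I$ and the outer indices outside $I$ have $|\hat r_i-r_i^*|\ge1/(2\alpha)$. Hence $\|\hat r-r^*\|^2\ge cW^3/m^2$, and both bounds follow.

For general solves, note that the answer to (4) is continuous in $(\pi,v)$ at every admissible point. By Lusin's theorem, each decision rule of the algorithm can be approximated in probability by a continuous rule, with $0<\pi_i<1$. By induction on the rounds, there are $k$-round algorithms of the first kind whose answers and outputs converge in probability to those of the given algorithm. Our estimates are uniform over these algorithms, so they pass to the limit. □

## 5. Convergence of the Newton steps

Fix $\varepsilon\le\varepsilon_0$ with $N=\varepsilon m\ge\log^3m$. We condition on the history consisting of the one query $F_\varepsilon(b+\cdot)$, and assume the conclusions of Lemma 5. Write $(r,\lambda)$ for the central pair, $z_\varepsilon=r+\kappa\lambda$, and $\Pi=\operatorname{diag}(d_i/(d_i+\kappa))$. Lemma 5(c) implies $\sum_it_i^{-3/2}\le CN$.

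Define a linear operator $T$ by
$$T\xi=e=u+\kappa y,\quad\text{where }(u,y)\in L\times L^\perp\text{ and }u=\Pi e+\xi.\tag{18}$$
It gives the response of $z$ to an error $\xi$ in the linearization of (5).

For a small $\eta>0$ and a large $M$, let $\|e\|_*$ be the least $s$ for which
$$|e_i|\le sMt_i^{1/4}+f_i\quad\text{for all }i,\qquad\text{with some }f\ge0,\ \|f\|\le s\eta\sqrt N.$$
This is a norm, monotone in the $|e_i|$. It allows a few large entries, which is what lets the iterates cross the corners. In this section the constants $c,C,C_0,C_1$ do not depend on $\eta$ or $M$.

**Lemma 9.** *For every sufficiently small $\eta$ there are $M,\varepsilon_0,c_\eta>0$ such that, for each $\xi$ determined by the history,*
$$\Pr\big(\|T\xi\|_*>C_0\|\xi\|/\sqrt N\big)\le e^{-c_\eta N}.$$

**Proof.** The system (18) says that $u_i-d_iy_i=\xi_i/(1-\pi_i)$. It is a second query, with Hessian $\operatorname{diag}(1/d_i)$. It is void only for $\xi$ in a proper subspace, so by continuity we may assume that it is not. Take its representation (10), and put $s=1/\alpha$, $\kappa'=\beta/\alpha$ and $x=\eta^2N$. By Lemma 3, each event used below fails with probability at most $m^Ce^{-cx}$.

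*The ratio $\kappa'$.* Let $\phi(a)=\sum_ia/(a+d_i)$ and $\psi(a)=a\phi'(a)$. Since $|a\psi'(a)|\le\psi(a)$,
$$|\phi(\kappa')-\phi(\kappa_\varepsilon)|\ge\big(1-e^{-|\log(\kappa'/\kappa_\varepsilon)|}\big)\max\big(\psi(\kappa'),\psi(\kappa_\varepsilon)\big).$$
By (9) and (13), the left side is at most $C(\sqrt{x\psi(\kappa')}+x+\sqrt N\log m)$. Also $\psi(\kappa_\varepsilon)\asymp N$. With the second bound in (13), this gives $|\kappa'-\kappa|\le C\eta$ when $\varepsilon_0\le\eta$.

*The scale $s$.* Let $\Pi'=\operatorname{diag}(d_i/(d_i+\kappa'))$ and $\xi'_i=\xi_i(1-\pi_i')/(1-\pi_i)$, so that $|\xi_i'|\le2|\xi_i|$. Write $u=sP+u_1$ and $\kappa'y=sQ+y_1$, where $u_1$ is a multiple of $r-b$ and $y_1$ is a multiple of $\lambda$. Since $(I-\Pi')u-\Pi'\kappa'y=\xi'$, we have
$$sP=s\Pi'g+h,\qquad sQ=s(I-\Pi')g-h,\qquad h=\xi'-(I-\Pi')u_1+\Pi'y_1.$$
The relations $y_1^{\mathrm T}P=u_1^{\mathrm T}Q=u_1^{\mathrm T}y_1=0$ and $P^{\mathrm T}Q=0$ give
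$$y_1^{\mathrm T}\Pi'y_1+u_1^{\mathrm T}(I-\Pi')u_1=\xi'^{\mathrm T}(u_1-y_1)-s\,g^{\mathrm T}\big(\Pi'y_1+(I-\Pi')u_1\big),\tag{19}$$
$$s^2g^{\mathrm T}\Pi'(I-\Pi')g=\|h\|^2-s\,g^{\mathrm T}(I-2\Pi')h.\tag{20}$$

Consider the vectors $\Pi'\lambda/\sqrt m$, $(I-\Pi')(r-b)/\sqrt m$ and $\xi'/\|\xi\|$, and their products with $I-2\Pi'$. They are bounded and Lipschitz in $\kappa'\in[\kappa/2,2\kappa]$. Using a grid of $m$ values and $\|g\|\le2\sqrt m$, we may assume that their inner products with $g$ are at most $C\sqrt x$ in modulus. Since $cN$ indices have $t_i\le C$, we may also assume $g^{\mathrm T}\Pi'(I-\Pi')g\ge cN$.

By Lemma 5(b), $cm$ indices have $|\lambda_i|\ge\frac12$ and $\pi_i'\ge\frac12$. Another $cm$ have $|r_i|\le\varepsilon^2$ and $\pi_i'\le\frac12$. With (3), this shows that the left side of (19) is at least $c(\|u_1\|^2+\|y_1\|^2)$. Hence
$$\|u_1\|+\|y_1\|+\|h\|\le C(\|\xi\|+s\sqrt x).$$
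Now (20) gives $s^2N\le C(\|\xi\|^2+s^2\eta^2N)$. For small $\eta$ we obtain $s\le C\|\xi\|/\sqrt N$ and $\|u_1\|+\|y_1\|\le C\|\xi\|$.

*The entries of $e$.* We have $e=sg+u_1+y_1+(\kappa-\kappa')y$ and $\kappa y=(I-\Pi)e-\xi$. Therefore
$$|e_i|\le C\frac{\|\xi\|}{\sqrt N}(|g_i|+\zeta_i)+C\eta|\xi_i|,\qquad\zeta_i=\sqrt\varepsilon\,(1+|b_i|+|r_i|).$$
By definition $\|\eta\xi\|_*\le\|\xi\|/\sqrt N$. For large $M$,
$$\sum_i(\zeta_i-M)_+^2\le M^{-2}\sum_i\zeta_i^4\le\eta^2N,$$
$$\sum_i\mathbb E\big(|Z|-Mt_i^{1/4}\big)_+^2\le CM^{-6}\sum_it_i^{-3/2}\le\eta^2N.$$
The first bound gives $\|\zeta\|_*\le1$. The distance to a box is 1-Lipschitz, so the second gives $\|g\|_*\le2$ outside a set of Gaussian measure $e^{-x/2}$. □

**Lemma 10.** *There are $\nu,\varrho>0$, depending on $\eta$ and with $\varrho M\le1$, such that w.o.p. the following holds. If $\|e\|_*\le\varrho$ and $|\varepsilon'-\varepsilon|\le\nu\varepsilon$, then $\Delta=\operatorname{diag}(R'_{\varepsilon'}(z_\varepsilon+\varepsilon e))-\Pi$ satisfies*
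$$\|T\Delta w\|_*\le5C_0\eta\|w\|_*\quad\text{for all }w.$$

**Proof.** Let $\gamma\le\eta^2/M^2$ be small, and call $I$ *light* if $\sum_{i\in I}t_i\le\gamma N$. With $a=\gamma^{-1/2}$, the number of light sets is at most
$$e^{a\gamma N}\prod_i(1+e^{-at_i})\le\exp\Big(a\gamma N+Ca^{-2}\sum_it_i^{-2}\Big)\le e^{C\sqrt\gamma N}.$$
Also sort the indices by increasing $t_i$ and cut them into *blocks* of size $\lfloor\gamma N\rfloor$, the last possibly shorter.

The unit sphere on a light set or a block has a $\frac12$-net of at most $5^{\gamma N}$ points. For small $\gamma$, Lemma 9 and a union bound give, w.o.p.,
$$\|T\xi\|_*\le2C_0\|\xi\|/\sqrt N\quad\text{for all }\xi\text{ supported on a light set or a block}.\tag{21}$$
On the $l$th block, $t_i\ge\max(1,c\gamma(l-1))$. Summing (21) over the blocks and using the Cauchy–Schwarz inequality, we get
$$\|T\xi\|_*\le C\|(t_i\xi_i)_i\|/\sqrt{\gamma N}\quad\text{for all }\xi.\tag{22}$$

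Let $I=\{i:|e_i|>\nu t_i\}$. If $\varrho M\le\nu/2$, then $\sum_{i\in I}t_i^2\le4\varrho^2N/\nu^2$, so $I$ is light for small $\varrho$. We have $|\Delta_{ii}|\le1$ on $I$, and $|\Delta_{ii}|\le C\nu/t_i^2$ off $I$ by (6).

If $\|w\|_*\le1$, then
$$\|w_I\|\le(M\sqrt\gamma+\eta)\sqrt N\le2\eta\sqrt N,\qquad\|(w_i/t_i)_i\|\le CM\sqrt N.$$
Applying (21) on $I$ and (22) off $I$ gives $\|T\Delta w\|_*\le4C_0\eta+C\nu M/\sqrt\gamma$. Choose $\nu$ small, and then $\varrho$. □

Write $\|\cdot\|_{*,k}$ for the norm belonging to $\varepsilon_k$.

**Lemma 11.** *The constants of Algorithm 1 can be chosen so that, w.o.p., every iterate satisfies $\|z^k-z_{\varepsilon_k}\|_{*,k}\le\varrho\varepsilon_k$. For $k\ge1$, the vectors $z^{k-1}-z_{\varepsilon_k}$ and $z_{\varepsilon_{k-1}}-z_{\varepsilon_k}$ satisfy the same bound.*

**Proof.** There are $O(\log m)$ values $\varepsilon_k$, so we may use Lemmas 5, 9 and 10 at all of them. Put $\varepsilon=\varepsilon_k$, $\varepsilon'=\varepsilon_{k-1}$ and $z=z_\varepsilon$. Assume $5C_0\eta\le\frac12$.

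*Motion of the central pair.* For small $\sigma$, Lemma 10 shows that the map
$$e\mapsto T\big(\varepsilon^{-1}(R_{\varepsilon'}(z+\varepsilon e)-R_\varepsilon(z))-\Pi e\big)$$
is $\frac12$-Lipschitz on the ball $\|e\|_*\le\varrho$. By (6) and Lemma 9, its value at 0 has norm at most $C\sigma$. For small $\sigma$ it therefore has a fixed point $e$ with $\|e\|_*\le\varrho/2$. By (18), the point with parameter $z+\varepsilon e$ on the curve for $\varepsilon'$ is feasible. Hence $z_{\varepsilon'}=z+\varepsilon e$.

*Change of norm.* Write $|e_i|\le t_i^{1/4}+f_i$ with $\|f\|\le\eta\sqrt N/M$. By Lemma 1, the values $t_i'$ for $\varepsilon'$ satisfy $t_i'\le C(t_i+|e_i|)$. Thus $(t_i')^{1/4}\le C(t_i^{1/4}+f_i)$, and so
$$\|\cdot\|_{*,k}\le C_1\|\cdot\|_{*,k-1}\quad\text{with }C_1\ge1.$$

*The Newton step.* Now let $z^{k-1}=z+\varepsilon e$ with $\|e\|_*\le\varrho$, and let $z^k=z+\varepsilon e^+$. Let $\Pi+\Delta$ be the Jacobian of $R_\varepsilon$ at $z^{k-1}$, and let $\Pi+\bar\Delta$ be its average over the segment from $z$ to $z^{k-1}$. Then
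$$(r^k-r)/\varepsilon=\Pi e^++\Delta e^++(\bar\Delta-\Delta)e.\tag{23}$$
Hence $e^+=T(\Delta e^++(\bar\Delta-\Delta)e)$, and Lemma 10 gives $\|e^+\|_*\le20C_0\eta\|e\|_*$.

Fix $\eta\le1/(80C_0C_1)$ and $\sigma\le\frac12$. The three estimates show that the bound
$$\|z^k-z_{\varepsilon_k}\|_{*,k}\le\varrho\varepsilon_k/(4C_1)\tag{24}$$
passes from $k-1$ to $k$, and they give the other assertions along the way.

*The start.* For (24) at $k=0$, it suffices that $\|z^0-z_{\varepsilon_0}\|\le c'\sqrt m$ for a certain constant $c'>0$. The gradient of $F_{\varepsilon_0}$ is $\varepsilon_0^{-2}$-Lipschitz. The usual estimates for gradient descent show that the output $\tilde r$ of Step 1 satisfies
$$\|\tilde r-r_{\varepsilon_0}\|\le C\sqrt m,\qquad F_{\varepsilon_0}(\tilde r)-F_{\varepsilon_0}(r_{\varepsilon_0})\le Cm/(\varepsilon_0^2k_0).$$
Since $\lambda_{\varepsilon_0}\perp\tilde r-r_{\varepsilon_0}$, this difference is a sum of nonnegative Taylor remainders, one per coordinate.

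Where both vectors lie in $[-B,B]$, the remainder is at least $c(B,\varepsilon_0)$ times the squared difference. The other coordinates number at most $Cm/B^2$, and contribute at most $Cm/B$ to the ℓ₁ distance. Taking $B$ and then $k_0$ large makes $\|\tilde r-r_{\varepsilon_0}\|_1/m$ as small as we wish. Now use (2) and the Lipschitz bound on the gradient. □

## 6. Finite termination

It remains to compare the last central pair with the optimal pair.

**Lemma 12.** *If $\log^3m\le N=\varepsilon m\le2\log^3m$, then w.o.p.*
$$\omega:=\|r^*-r_\varepsilon\|_\infty+\|\lambda^*-\lambda_\varepsilon\|_\infty\le C(\log^7m)/m.$$

**Proof.** Write $(r,\lambda)$ for the central pair. Take it as the history in Lemma 6, with $J=2$.

The representation of the optimal pair is almost surely defined. Indeed, $r^*-b\in U$ would make $r_i/b_i$ constant on $n$ indices, and $\lambda^*\in V$ would make $|\lambda_i|$ constant on $m-n$ indices. Given $b$ and the signs, the corresponding entries of the vector $g$ in (12) would then be smooth functions of three parameters. This is a null event, because $g$ has a density.

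Put $u=r^*-r$ and $y=\lambda^*-\lambda$, so that $u^{\mathrm T}y=0$. Define
$$G_i=(|r_i^*|-r_i^*\lambda_i)+(|r_i|-r_i\lambda_i^*).$$
Both brackets are nonnegative, and $G_i=u_iy_i+|r_i|(1-|\lambda_i|)\le u_iy_i+\varepsilon^2/2$. Hence $\sum_iG_i\le m\varepsilon^2/2$.

*A bound on $\omega$ in terms of $W$.* Write $u=P/\alpha+\mu(r-b)$ and $y=Q/\beta+\mu'\lambda$. By Lemma 5(b), the sets $I_0=\{i:|\lambda_i^*|\le\frac12\}$ and $I_1=\{i:|r_i^*|\ge\frac12\}$ have at least $cm$ elements each. The bound on $\sum G_i$ gives $\|u_{I_0}\|_1+\|y_{I_1}\|_1\le m\varepsilon^2$.

With (3), it follows that $\|(r-b)_{I_0}\|$ and $\|\lambda_{I_1}\|$ are at least $c\sqrt m$. Since $\|P\|,\|Q\|\le2\sqrt m$, we get $|\mu|+|\mu'|\le C(W+1)/m$. Lemma 6(a) for singletons and Lemma 5(a) now give
$$\omega\le C(W+E)^{3/2}/m.\tag{25}$$
This proves the lemma if $W\le\log^4m$. Assume otherwise.

*A bound on $W$.* By Lemma 1, changing one of $r_i,\lambda_i$ by at most $\varepsilon/t_i$ puts the pair on the monotone graph of $\partial|\cdot|$. Hence $u_iy_i\ge-\varepsilon\omega/t_i$. Since $u^{\mathrm T}y=0$ and $\sum1/t_i\le CN\log m$,
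$$\sum_i(u_iy_i)_+\le CN^2\omega(\log m)/m.\tag{26}$$

By Lemma 6(b), the set $\{i:|r_i|\le1-|\lambda_i|\}$ differs from $\mathcal A^*$ in at least $cW$ indices. Let $h=c'W/m$ with $c'$ small; then $h/\varepsilon\to\infty$. By (14) and Lemma 5(c), at least half of these indices satisfy
$$|r_i|+1-|\lambda_i|>h,\qquad|r_i^*|+1-|\lambda_i^*|>h.$$
At such an index, either $|r_i|(1-|\lambda_i^*|)$ or $|r_i^*|(1-|\lambda_i|)$ is at least $h^2/2$. Thus $G_i\ge h^2/2$ and $u_iy_i\ge h^2/4$.

The left side of (26) is therefore at least $cW^3/m^2$. With (25) this gives $W^{3/2}\le CN^2\log m\le C\log^7m$. Substituting in (25) completes the proof. □

**Theorem 13.** *Let $A,b$ have independent standard normal entries, with $\delta\le n/m\le1-\delta$. W.o.p. Algorithm 1 returns $r^*$ after at most $C\log m$ rounds. Every round but the last is a single solve, and the last consists of $O(\log^8m)$ solves with common weights. Moreover, the iterates of Step 2 satisfy*
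$$\|r^k-r^*\|\le C\varepsilon_k^{3/4}\sqrt m.$$

**Proof.** Let $\varepsilon$ be the last parameter and $z$ the last iterate. Put $z^*=r^*+\kappa\lambda^*$ and $D_i=\big||z_i|-\kappa\big|$. Lemma 11 gives $|z_i-z_{\varepsilon,i}|\le\varepsilon(t_i^{1/4}+\sqrt N)$. By Lemma 1, it follows that $\varepsilon t_i\le C(D_i+\varepsilon\sqrt N)$. Lemma 5(c) then gives $|S|\le C\log^8m$.

By Lemma 12,
$$|z_i-z_i^*|\le C\varepsilon^{3/4}D_i^{1/4}+C(\log^7m)/m,$$
which is less than $D_i$ for $i\notin S$. Hence $r^*_{S_0}=0$ and $\lambda^*_{S_1}=\operatorname{sgn}(z_{S_1})$. In particular, the solves in Step 3 are admissible.

For every $v$, the value of (8) is at least $\lambda^{*\mathrm T}r(v)=\lambda^{*\mathrm T}b$. Equality holds at $v=r_S^*-\lambda_S^*$. Conversely, equality forces $r(v)$ to vanish on $\mathcal A^*$, so that $r(v)=r^*$.

For the last assertion, $\sum_it_i\le Cm/\varepsilon_k$ implies $\|w\|\le C\varepsilon_k^{-1/4}\sqrt m\,\|w\|_{*,k}$ for all $w$. Summing the bounds of Lemma 11 and using Lemma 12 gives $\|z_{\varepsilon_k}-z^*\|\le C\varepsilon_k^{3/4}\sqrt m$. On the graph of $\partial|\cdot|$, the residual is a 1-Lipschitz function of $z$, and the curve (5) lies within $\varepsilon_k$ of that graph. So $\|r_{\varepsilon_k}-r^*\|$ obeys the same bound. By (23), so does $\|r^k-r_{\varepsilon_k}\|$. □

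**Corollary 14.** *Under the same assumptions, let $0<\mu\le c$. In the model of Definition 2, the least number of rounds that achieves $\|\hat r-r^*\|\le\mu\sqrt m$ with probability at least $\frac12$ is $\Theta(\log\min(m,1/\mu))$. For the exact solution, or for the optimal active set, it is $\Theta(\log m)$.*

**Proof.** Theorem 8 gives the lower bounds. For the upper bounds use Theorem 13, stopping during Step 2 if $\mu\ge m^{-1/2}$. □

## 7. Conclusions

On Gaussian ℓ₁ problems with $n/m$ bounded away from 0 and 1, no method built from diagonally weighted least squares solves finds the active set in a bounded number of rounds. The optimal number is of order $\log m$, even with $m^{1/4}$ solves in parallel. In particular, the error of the Coleman–Li method decreases at most geometrically during its first $c\log m$ iterations, although the method is ultimately quadratic. At a fixed root-mean-square accuracy, a count independent of the dimension is attainable.

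The upper bound is proved for Algorithm 1, whose constants we have not optimized. We do not know whether the Coleman–Li method itself attains it, or whether the $O(\log^8m)$ right-hand sides in the last round can be reduced to $O(\log m)$.
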